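\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Sharp variance bounds with many covariates]{Sharp variance bounds in completely randomized experiments with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how conservative design-based standard errors must be when the number of covariates $p$ is proportional to the sample size $n$. The variance of an unbiased linear estimator of the average treatment effect has one unidentified term, the mean square of the individual effects. The best possible lower bound on this term is the conditional Fr\'echet--Hoeffding bound. It depends on conditional outcome distributions that cannot in general be learned in this regime. We nevertheless construct a lower confidence bound that is valid in finite samples for all covariates and potential outcomes, and that converges to the Fr\'echet--Hoeffding bound in smooth multi-index models with Gaussian covariates whenever $p/n$ is below a positive model-dependent constant. The procedure does not know the model. For binary outcomes we prove the opposite: in probit models with crossing response curves, no valid procedure attains the bound at any positive limit of $p/n$.
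\end{abstract}

\maketitle

\section{Introduction}

In a randomized controlled trial, the assignment mechanism alone can justify inference. This is the appeal of the finite population framework of Neyman (1923), which holds potential outcomes and covariates fixed and places no model on them. The framework has a well known cost. The variance of an estimator of the average treatment effect depends on the products $y_i(1)y_i(0)$ of potential outcomes, which are never observed, so standard errors can only estimate an upper bound. Robins (1988) and Aronow, Green and Lee (2014) found the smallest such bound when there are no covariates.

Covariates usually enter through regression adjustment. Following the critique of Freedman (2008) and the response of Lin (2013), the theory of adjustment has been extended to a growing number of covariates by Lei and Ding (2021), by Chiang, Matsushita and Otsu (2023), and, for $p$ proportional to $n$, by Lu, Yang and Wang (2025). Chiang, Matsushita and Otsu study the cross-fitted estimator of Aronow and Middleton (2013). They find that its second-order variance component, like the first-order one, contains a term that cannot be estimated, and they modify the HC3 standard error to keep it conservative. This raises the question of how much conservativeness is unavoidable with many covariates.

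The question concerns a single number. For every unbiased linear estimator $\hat\tau$ and every $p$, the quantity $n\V(\hat\tau)$ equals an estimable expression minus
\begin{equation}\label{eq:theta}
\theta(y)=\frac1n\sum_{i=1}^n\{y_i(1)-y_i(0)\}^2 .
\end{equation}
We therefore want the largest possible lower bound on $\theta$. Such a bound is also of direct interest, because $\theta$ minus the squared average effect is the variance of the individual effects. An oracle who knew the conditional distribution of each potential outcome given the covariates would report the conditional Fr\'echet--Hoeffding bound $\theta_L$, and nothing larger is valid. When $p$ is proportional to $n$, however, regression coefficients cannot in general be estimated consistently, so the oracle cannot be imitated. One could estimate $\theta_L$ under a model, but the result would be valid only if the model were right.

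This paper makes three contributions. First, we show that the oracle bound can be certified by randomization alone. We construct a lower confidence bound for $\theta$ that is valid for every population. It converges to $\theta_L$ in smooth multi-index models with unknown links and unknown error distributions, provided that the covariates are Gaussian and $p/n$ is below a positive constant. Below this constant the asymptotic loss from having many covariates is exactly zero. Second, we deduce a variance estimator for regression adjustment that is asymptotically conservative whatever the outcome model, and is asymptotically the smallest such estimator in these models. Third, we show that binary outcomes behave differently. In probit models with crossing response curves, no valid procedure attains $\theta_L$, however small the positive limit of $p/n$ is.

The construction uses Neyman's variance formula in reverse. A cross-fitted prediction contains randomization noise, and this noise loosens the resulting bound. The variance of the noise is itself unidentified. But if treatment effects were not very heterogeneous, that variance would have to be large. Under this hypothesis we may remove a known amount of noise by deconvolution. Doing so reveals more heterogeneity and permits a further round, and the rounds converge to $\theta_L$.

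Our results concern what is attainable. We do not obtain rates of convergence or the best threshold for $p/n$, and the exact finite sample calibration of our bound is not computationally efficient.

\subsection{Relationship to the literature}

Bounds on the distribution of treatment effects are studied by Heckman, Smith and Clements (1997) and Fan and Park (2010), among others. In the design-based literature, Imbens and Menzel (2021) base a bootstrap on the least favorable coupling. Ding, Feller and Miratrix (2019) and Mikhaeil and Green (2024) apply Fr\'echet--Hoeffding bounds to the residuals of consistently estimated regressions. The closest work is Ji, Lei and Spector (2023), who combine Kantorovich duality with cross-fitting in a sampling framework. Their bounds are valid for any learner, and their sharpness results require consistent estimation of the conditional distributions. We borrow their use of duality and obtain sharpness without consistent estimation.

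Mukerjee, Dasgupta and Rubin (2018) and Harshaw, Middleton and S\"avje (2021) study variance bounds that are quadratic forms in the potential outcomes. Combined with leave-out estimation as in Kline, Saggio and S{\o}lvsten (2020), such bounds capture effects that are linear in many covariates. They use only second moments, whereas $\theta_L$ depends on entire conditional quantile functions.

Our iteration is a form of orthogonal approximate message passing (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019). Its analysis under a model, Lemma~\ref{lem:se} below, is a known type of result. The proof follows the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011); see also Fan (2022). Dudeja, Lu and Sen (2023) treat matrices that are random only through signs. Design-based validity requires a version that holds simultaneously for all potential outcomes, including those chosen after seeing the covariates, and Lemma~\ref{lem:design} provides it. Deconvolution of Gaussian errors is classical (Stefanski, 1989), and Sawaya, Uematsu and Imaizumi (2024) apply it to estimated indices under a model. The new step here is to bound the unidentified noise variance by means of the hypothesis being tested.

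\section{Methodology}\label{sec:setup}

Unit $i=1,\ldots,n$ has potential outcomes $y_i=(y_i(1),y_i(0))\in\R^2$ and covariates $x_i\in\R^p$, where $p<n$. We call $y=(y_1,\ldots,y_n)$ the table. The assignment $T\in\{0,1\}^n$ is uniform among vectors with $n_1$ ones, and we observe $Y_i=y_i(T_i)$. Let $\pi_1=n_1/n$ and $\pi_0=1-\pi_1$. The symbols $\PP_T$ and $\E_T$ refer to the randomization, with $y$ and $X=(x_1,\ldots,x_n)'$ held fixed. Put $c(y_i)=\{y_i(1)-y_i(0)\}^2$, so that $\theta(y)=n^{-1}\sum_ic(y_i)$.

A function of $y_i$ and of an auxiliary variable $h\in\R^d$ is \emph{additive} if it has the form
\[
f(y_i,h)=f_1(y_i(1),h)+f_0(y_i(0),h).
\]
For non-random $h$, it is estimated without bias by $f_{T_i}(Y_i,h)/\pi_{T_i}$. If $\nu$ is additive and $\nu\le c$ everywhere, then $n^{-1}\sum_i\nu(y_i,h_i)$ is an estimable lower bound on $\theta$. By Kantorovich duality, a suitable $\nu$ makes this bound sharp when $h_i$ is the index of covariates that governs the effect on unit $i$. The difficulty is that this index is unknown.

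Let $P$ be the projection on the column space of $X$, and define
\[
A=\frac{nP-pI}{n-p},\qquad \kappa=\frac{p}{n-p}.
\]
When all leverages equal $p/n$, the $i$th entry of $Au$ is the leave-one-out least squares prediction of $u_i$. Suppose we apply $A$ to unbiased estimates $\hat f_i$ of a vector-valued additive function $f$. As we shall prove, the resulting predictions behave like non-random vectors plus Gaussian randomization noise with covariance
\[
v=\frac\kappa n\sum_{i=1}^n\left\{\E_T[\hat f_i\hat f_i']-f(y_i,h_i)f(y_i,h_i)'\right\}.
\]
The second term is not identified. Dropping it gives the usual upper bound on $v$, but deconvolution needs a lower bound. Suppose then that an additive symmetric matrix function $a$ and a number $\lambda\ge0$ satisfy
\begin{equation}\label{eq:triple}
f(y_i,h)f(y_i,h)'\preceq a(y_i,h)+\lambda c(y_i)I\qquad\text{for all }y_i,h .
\end{equation}
To establish that $\theta\ge\theta_0$, we may assume $\theta\le\theta_0$. Under that assumption, (\ref{eq:triple}) gives an estimable lower bound on $v$.

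We now turn this idea into a statistic. An additive function is \emph{elementary} if each $f_t(u,h)$ is a finite sum of terms
\[
1\{u\in \mathcal I\}\{b\cos(\omega'h)+\tilde b\sin(\omega'h)\},
\]
where $\mathcal I$ is an interval with rational or infinite endpoints and $b,\tilde b,\omega$ have rational entries. For a symmetric matrix $V$, let $f^V$ be obtained by multiplying each term by $\exp(\omega'V\omega/2)$. If $Z\sim N(0,v)$ and $V\preceq v$, then
\begin{equation}\label{eq:deconv}
\E[f^V(y_i,h+Z)]=\E[f(y_i,h+\tilde Z)],\qquad \tilde Z\sim N(0,v-V).
\end{equation}

A \emph{scheme} $\mathcal S$ consists of integers $d$ and $K$, a rational $\theta_0\ge0$, triples $(f_k,a_k,\lambda_k)$ for $k=0,\ldots,K-1$, and an elementary $\nu\le c$. Each triple satisfies (\ref{eq:triple}), with $f_k$ elementary and $\R^d$-valued, $a_k$ elementary, and $\lambda_k$ rational. Start from $\hat h_i^0=0$ and $\hat U_0=\hat V_0=0$. Writing $\nabla$ for the derivative in $h$, round $k$ computes
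\[
\hat f_{ki}=\frac{f^{\hat V_k}_{kT_i}(Y_i,\hat h_i^k)}{\pi_{T_i}},\qquad
\hat a_{ki}=\frac{a^{\hat V_k}_{kT_i}(Y_i,\hat h_i^k)}{\pi_{T_i}},\qquad
\hat J_k=\frac1n\sum_{i=1}^n\frac{\nabla f^{\hat V_k}_{kT_i}(Y_i,\hat h_i^k)}{\pi_{T_i}},
\]
and updates
\begin{equation}\label{eq:rec}
\begin{aligned}
\hat h_i^{k+1}&=\sum_{j=1}^nA_{ij}(\hat f_{kj}-\hat J_k\hat h_j^k),\qquad
\hat U_{k+1}=\frac\kappa n\sum_{i=1}^n\hat f_{ki}\hat f_{ki}',\\
\hat V_{k+1}&=\hat U_{k+1}-\kappa\left\{\frac1n\sum_{i=1}^n\hat a_{ki}+\lambda_k\theta_0I+\hat J_k\hat U_k\hat J_k'\right\}.
\end{aligned}
\end{equation}
The matrices $\hat U_k$ and $\hat V_k$ estimate upper and lower bounds on the covariance of the noise in $\hat h_i^k$. The output of the scheme is
\begin{equation}\label{eq:out}
\hat\theta^{\mathcal S}=\min\left\{\theta_0,\ \frac1n\sum_{i=1}^n\frac{\nu^{\hat V_K}_{T_i}(Y_i,\hat h_i^K)}{\pi_{T_i}}\right\}.
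\end{equation}
It costs $dK$ least squares fits.

There are countably many schemes. Fix an enumeration $\mathcal S_1,\mathcal S_2,\ldots$ and a level $\gamma\in(0,1)$. Let $\delta_j$ be the smallest $\delta\ge0$ such that
\[
\sup_{y}\PP_T\{\hat\theta^{\mathcal S_j}>\theta(y)+\delta\}\le2^{-j}\gamma .
\]
The smallest value exists because each probability is right continuous in $\delta$ and vanishes at $\delta=\theta_0$. It depends on the data only through $X$. The supremum reduces to a finite maximum, because a scheme sees each outcome only through finitely many intervals. Our lower confidence bound is
\begin{equation}\label{eq:final}
\hat\theta=\max_{j\le n}\,(\hat\theta^{\mathcal S_j}-\delta_j).
\end{equation}

\section{Asymptotic theory}

We first establish the validity and the sharpness of $\hat\theta$, and then apply it to variance estimation.

\subsection{Validity and sharpness}

A model is needed to say what an oracle knows. We use the following conditions.

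\begin{asm}$\quad$
\begin{description}
\item[(i)] $n_1/n$ converges to a limit in $(0,1)$, and $p/n\to\alpha\in(0,1)$.
\item[(ii)] The $x_i$ are independent $N(0,\Omega)$ vectors, where $\Omega$ is positive definite.
\item[(iii)] The pairs $(x_i,y_i)$ are iid for each $n$, with $\sup_n\E\|y_i\|^4<\infty$. The conditional distribution of $y_i(t)$ given $x_i$ is $F_t(\cdot\,|B'x_i)$, where $B$ is a $p\times m$ matrix with $B'\Omega B\to I_m$, and $m,F_0,F_1$ do not depend on $n$.
\item[(iv)] Let $\xi\sim N(0,I_m)$ and $\sy(t)\sim F_t(\cdot\,|\xi)$. The matrix $\sum_t\V(\E[\xi|\sy(t)])$ is nonsingular. There are an index $\eta=\Gamma\xi\in\R^d$ and a continuously differentiable function $Q$ such that $Q(\sy(0),\eta)\sim F_1(\cdot\,|\xi)$ given $\xi$. For some constant $L$,
\[
1/L\le\partial_uQ(u,h)\le L,\qquad \|\nabla Q(u,h)\|\le L(1+|u|+\|h\|),
\]
and $\E[\nabla Q(\sy(0),\eta)\nabla Q(\sy(0),\eta)']$ is nonsingular.
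\end{description}
\end{asm}

None of $\Omega,B,m,F_0,F_1$ is known to the researcher, and $B$ need not be sparse. Assumption (iii) leaves the dependence between $y_i(1)$ and $y_i(0)$ unrestricted. The first part of (iv) is the identification condition of sliced inverse regression (Li, 1991). The second part says that the map $Q$ from control quantiles to treated quantiles is smooth. For example, the bounds on $Q$ hold in the model $y(t)=m_t(\xi)+s_t(\xi)\varepsilon_t$ with errors independent of $\xi$, under three conditions: $m_t$ and $s_t$ have bounded continuous gradients, $s_t$ is bounded away from zero and infinity, and the quantile map from $\varepsilon_0$ to $\varepsilon_1$ has a continuous derivative bounded away from zero and infinity. If $(\sy(0),\xi)$ has full support, the last condition in (iv) only says that directions in which $Q$ is constant have been dropped from $\eta$.

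Under (iii), the oracle bound is
\[
\theta_L=\E\int_0^1\{F_1^{-1}(u|\xi)-F_0^{-1}(u|\xi)\}^2\,du .
\]
It is the limit of $\theta(y)$ when treatment preserves ranks given the covariates. The distribution of the data does not depend on the coupling, so a valid lower confidence bound exceeds $\theta_L+\epsilon$ with probability at most $\gamma+o(1)$.

\begin{thm}\label{thm:valid}
Consider the statistics of Section~\ref{sec:setup}.
\begin{description}
\item[(i)] For every $n$, $X$ and $y$, it holds that $\PP_T\{\hat\theta\le\theta(y)\}\ge1-\gamma$.
\item[(ii)] Under Assumptions (i)--(ii), for every scheme $\mathcal S$ and every $\epsilon>0$,
\begin{equation}\label{eq:valid}
\sup_{y\in\R^{2n}}\PP_T\{\hat\theta^{\mathcal S}>\theta(y)+\epsilon\}\pto0 .
\end{equation}
Consequently $\delta_j\pto0$ for each $j$, and (\ref{eq:valid}) also holds for $\hat\theta$.
\end{description}
\end{thm}

Part (i) holds by construction. The substance is in part (ii), where the convergence in probability refers to $X$ and the supremum is taken after $X$ is drawn. For a typical covariate matrix, the uncalibrated statistic is therefore valid for all tables at once, with no model and no moment condition. The next theorem is our main result.

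\begin{thm}\label{thm:sharp}
Suppose Assumptions (i)--(iv) hold. There is a constant $\alpha_0>0$, depending only on $F_0$ and $F_1$, such that $\hat\theta\pto\theta_L$ whenever $\alpha<\alpha_0$.
\end{thm}

The theorem does not say that the index can be learned. The predictions $\hat h_i^k$ remain noisy in every round. What tends to zero is the part of their error that is left after deconvolution. To see why, suppose that $\theta\le\theta_L$ and that this remaining error has variance $s$. The dual bound is then within $O(s)$ of $\theta$, which forces the table to lie within mean squared distance $O(s)$ of the curves $y(1)=Q(y(0),h)$. A regression across these curves has residual variance $O(s)$, so its leave-one-out prediction error is $O(\kappa s)$. For small $\kappa$ this is a contraction. Section~\ref{sec:binary} shows that $\alpha_0$ must depend on the model, and Section~\ref{sec:example} gives explicit values.

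\subsection{Variance estimation}

Let $\hat\tau=n^{-1}\sum_{i,t}w_i(t)y_i(t)$ be a linear estimator of the average treatment effect $\tau$. The weights depend on $(T,X)$, and $w_i(t)=0$ unless $T_i=t$. Then $n$ times its randomization variance is
\begin{equation}\label{eq:sigma}
\sigma^2(y)=\frac1n\sum_{i,j}\sum_{s,t}W_{ij}(s,t)y_i(s)y_j(t),
\end{equation}
where $W$ is the known covariance matrix of the weights. If $\hat\tau$ is unbiased, then $\E_T[w_i(1)]=1$, $\E_T[w_i(0)]=-1$ and $w_i(1)w_i(0)=0$. Hence $W_{ii}(1,0)=1$, and $\sigma^2(y)+\theta(y)$ contains no product $y_i(1)y_i(0)$.

More generally, consider any expression (\ref{eq:sigma}) with a known symmetric $W$ such that, uniformly in $X$,
\begin{equation}\label{eq:W}
\|W\|_{\op}=O(1),\qquad\max_i|W_{ii}(1,0)-1|\to0 .
\end{equation}
This covers the asymptotic variance of the debiased regression adjustment estimator of Lu, Yang and Wang (2025).\footnote{Let $H$ be the hat matrix of the centered covariates and $M$ the centering matrix. Put $G=M\{I-H+\diag(H)\}M$, $R_{ij}=H_{ij}^2$ for $i\ne j$, and $R_{ii}=H_{ii}-H_{ii}^2$. The blocks of their $W$ are bounded combinations of $G^2$ and $MRM$, and the cross block is $\frac{n}{n-1}(G^2-MRM)$. Its diagonal is $1+O(n^{-1/2})$, because $\{I-H+\diag(H)\}^2$ has diagonal entries $1+R_{ii}$.} Define
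\[
\hat\sigma^2=\frac1n\sum_{i\ne j}\frac{W_{ij}(T_i,T_j)Y_iY_j}{\pi_{T_i}\pi_{T_j}}+\frac1n\sum_{i=1}^n\frac{\{W_{ii}(T_i,T_i)+1\}Y_i^2}{\pi_{T_i}}-\hat\theta .
\]

\begin{cor}\label{cor:var}
Suppose (\ref{eq:W}) and Assumptions (i)--(ii) hold.
\begin{description}
\item[(i)] For all $\epsilon>0$ and $M<\infty$, we have $\sup_y\PP_T\{\hat\sigma^2<\sigma^2(y)-\epsilon\}\pto0$, where the supremum is over tables with $n^{-1}\sum_i\|y_i\|^4\le M$.
\item[(ii)] If also Assumptions (iii)--(iv) hold and $\alpha<\alpha_0$, then
\[
\hat\sigma^2=\sigma^2(y)+\theta(y)-\theta_L+o_p(1),
\]
and every estimator $\tilde\sigma^2$ with property (i) satisfies $\tilde\sigma^2\ge\hat\sigma^2-o_p(1)$.
\end{description}
\end{cor}

Lu, Yang and Wang (2025, Theorem 2) prove that their estimator satisfies $\sqrt n(\hat\tau-\tau)/\sigma(y)\overset{d}{\to}N(0,1)$. They require that $n_1/n$ converges in $(0,1)$, that the potential outcomes have bounded variances, that the centered outcomes and population regression residuals are uniformly $o(\sqrt n)$, and that one of their two variance components is bounded away from zero. Under these conditions and those of Corollary~\ref{cor:var} (i), the Wald interval based on $\hat\sigma^2$ is asymptotically valid. In the setting of part (ii), it is asymptotically exact when treatment preserves conditional ranks, even if the effects are nonlinear in the covariates and vary across quantiles.

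\section{Experiments with binary outcomes}\label{sec:binary}

Now let the outcomes be binary, with $\PP\{y_i(t)=1|x_i\}=q_t(B'x_i)$ and $m=1$. Then $\theta$ is the fraction of units whose outcome is changed by treatment, and $\theta_L=\E|q_1(\xi)-q_0(\xi)|$. The covariates improve on the trivial bound $|\tau|$ only if $q_1-q_0$ changes sign. We consider response curves of the form
\begin{equation}\label{eq:link}
q_t(u)=\E[\bar q_t(u+sZ)],\qquad Z\sim N(0,1),
\end{equation}
for some $s>0$ and measurable $\bar q_t:\R\to[0,1]$. Every pair of probit curves $q_t(u)=\Phi(a_t+b_tu)$ has this form for small $s$.

\begin{thm}\label{thm:binary}
Suppose Assumptions (i)--(ii) hold with $\Omega=I$ and an arbitrary $\alpha\in(0,1)$.
\begin{description}
\item[(i)] Suppose (\ref{eq:link}) holds and $q_1-q_0$ has a zero at which its derivative does not vanish. There is a constant $\theta^*<\theta_L$ with the following property. If a statistic $\tilde\theta$ satisfies $\sup_y\PP_T\{\tilde\theta>\theta(y)\}\le\gamma+o_p(1)$, then
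\[
\limsup_{n\to\infty}\PP\{\tilde\theta>\theta^*\}\le\gamma
\]
under the binary model, for some sequence of coefficients with $\|B\|\to1$.
\item[(ii)] The same conclusion holds for some model with continuous outcomes, depending on $\alpha$, that satisfies Assumptions (iii)--(iv).
\end{description}
\end{thm}

Part (i) applies to all probit models with $b_1\ne b_0$, and its proof uses validity only for binary tables. The statistic may be designed with full knowledge of $q_0$ and $q_1$, and hence of the number $\theta_L$. The obstacle is that the same data arise from tables with $\theta<\theta_L$. With binary outcomes, the Fr\'echet--Hoeffding bound is locally linear in the response probabilities away from a crossing. Making those units more predictable therefore costs almost nothing, and it allows the units near the crossing to be made less predictable.

\section{An example}\label{sec:example}

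We illustrate Theorem~\ref{thm:sharp} with an explicit threshold. Suppose treatment shifts the conditional distribution by a nonlinear function of one index, so that $Q(u,h)=u+\Delta(h)$ with $\eta=\xi_1$. Then $\theta_L=\E[\Delta(\eta)^2]$. Let $\Delta$ have a bounded continuous derivative $\dot\Delta$, and put
\[
b_0=\E[\dot\Delta(\eta)],\qquad R=\sup_{s\ge1}\sup_h|\dot\Delta(h)-\E[\dot\Delta(s\eta)]| .
\]

\begin{cor}\label{cor:example}
Suppose Assumptions (i)--(iii) hold, $\sy(0)+\Delta(\eta)\sim F_1(\cdot\,|\xi)$ given $\xi$, and $b_0\ne0$. Then $\hat\theta\pto\theta_L$ whenever $\alpha<b_0^2/(b_0^2+R^2)$.
\end{cor}

For linear $\Delta$ the condition is $\alpha<1$. For the softplus effect $\Delta(h)=\log(1+e^{\beta h})$ with $\beta>0$, symmetry gives $b_0=R=\beta/2$, and the condition is $\alpha<1/2$ for every $\beta$. This covers every limit of $p/n$ below the smaller arm's share, which is the range in which least squares can be run within each arm. Each round multiplies the remaining error variance by at most $\alpha/(1-\alpha)$, which is about $0.18$ when $\alpha=0.15$.

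In summary, with continuous outcomes the sharp variance bound remains attainable for a range of $p/n$ in which the index cannot in general be learned, and with binary outcomes it need not be. We leave open the best attainable bound above the threshold or for binary outcomes, and sharpness for non-Gaussian covariates.

\appendix

\section{Mathematical appendix}

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\dist$ for the Hamming distance between assignments. For an array $h=(h_i)_{i\le n}$ in $\R^d$ and a $d\times d$ matrix $J$, the arrays $Ah$ and $Jh$ have entries $\sum_jA_{ij}h_j$ and $Jh_i$. Constants $C$ do not depend on $n$, $X$ or $y$. Note that $\|A\|_{\op}\le\max\{1,\kappa\}$. The variable $\sT$ is Bernoulli$(\pi_1)$ and independent of everything else. In limiting expressions, $\kappa$ and $\pi_t$ denote their limits. An array \emph{converges} to a random vector if its empirical distribution converges to the law of that vector in the 2-Wasserstein distance, in probability. Lemmas \ref{lem:slice}--\ref{lem:approx} are stated and proved in Section~\ref{sec:aux}.

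\subsection{Proof of Theorem \ref{thm:valid}}

\subsubsection{Proof of (i)}
This follows from the definition of $\delta_j$ and a union bound.

\subsubsection{Proof of (ii)}
Since $\hat\theta^{\mathcal S}\le\theta_0$, it is enough to consider tables with $\theta(y)\le\theta_0$.

We first define a version of (\ref{eq:rec}) whose coefficients do not depend on $T$. Start from $h^0=0$ and $U_0=V_0=0$. Given $h^k,U_k,V_k$, let
\[
\phi_{ki}(t,z)=\pi_t^{-1}f_{kt}^{V_k}(y_i(t),h_i^k+z),
\]
and define $\psi_{ki}$ in the same way from $a_k$, or from $\nu$ when $k=K$. Let the average $\langle\cdot\rangle_k$, the matrices $J_k,v_{k+1}$ and the arrays $F^k,\zeta^{k+1}$ be obtained from the $\phi_{ki}$ as in Lemma~\ref{lem:design}. Set
\begin{align*}
h^{k+1}&=A(\E_T[F^k]-J_kh^k),\qquad U_{k+1}=\kappa\langle\phi_k\phi_k'\rangle_k,\\
V_{k+1}&=U_{k+1}-\kappa\{\langle\psi_k\rangle_k+\lambda_k\theta_0I+J_kU_kJ_k'\}.
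\end{align*}
Then $h^k+\zeta^k$ obeys the first equation of (\ref{eq:rec}), with $(V_k,J_k)$ in place of $(\hat V_k,\hat J_k)$.

By induction, $U_k,V_k,J_k$ and their hatted versions are bounded by constants, and $\|h^k+\zeta^k\|\le C\sqrt n$. The shift by $h_i^k$ changes only the phases of a trigonometric polynomial. Hence the entries of $\phi_{ki}$, $\nabla\phi_{ki}$, $\phi_{ki}\phi_{ki}'$ and $\psi_{ki}$ lie in one class $\mathcal F$ as in Lemma~\ref{lem:design}, for all $y$ and $X$. These functions depend on $X$, which the supremum in that lemma allows. Let
\[
R_k=n^{-1/2}\|\hat h^k-h^k-\zeta^k\|+\|\hat U_k-U_k\|+\|\hat V_k-V_k\| .
\]
By Lipschitz continuity, each sample average in round $k$ differs by at most $CR_k$ from an average covered by Lemma~\ref{lem:design}. Thus $R_{k+1}$ is at most $CR_k$ plus a constant times finitely many errors controlled by that lemma. Since $R_0=0$, we obtain $\sup_y\E_T[R_k]\pto0$ for all $k\le K$. In particular, the average in (\ref{eq:out}) approaches $\langle\psi_K\rangle_K$ uniformly in $y$.

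Next we show by induction that
\begin{equation}\label{pf:order}
V_k\preceq v_k\preceq U_k .
\end{equation}
Let $\bar\phi_{ki}=\E[\phi_{ki}(\sT,Z_k)]$ with $Z_k\sim N(0,v_k)$. The definition of $v_{k+1}$ gives
\[
v_{k+1}=U_{k+1}-\kappa\left\{\frac1n\sum_{i=1}^n\bar\phi_{ki}\bar\phi_{ki}'+J_kv_kJ_k'\right\}\preceq U_{k+1}.
\]
If (\ref{pf:order}) holds at $k$, then (\ref{eq:deconv}) gives $\bar\phi_{ki}=\E[f_k(y_i,h_i^k+\tilde Z_k)]$ with $\tilde Z_k\sim N(0,v_k-V_k)$, and similarly for $a_k$. Therefore
\[
\frac1n\sum_{i=1}^n\bar\phi_{ki}\bar\phi_{ki}'\preceq\frac1n\sum_{i=1}^n\E[(f_kf_k')(y_i,h_i^k+\tilde Z_k)]\preceq\langle\psi_k\rangle_k+\lambda_k\theta_0I,
\]
where the first inequality is Jensen's, and the second follows from (\ref{eq:triple}) and $\theta(y)\le\theta_0$. Together with $v_k\preceq U_k$, this yields $V_{k+1}\preceq v_{k+1}$.

Applying (\ref{pf:order}) and (\ref{eq:deconv}) at $k=K$, we obtain
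\[
\langle\psi_K\rangle_K=\frac1n\sum_{i=1}^n\E[\nu(y_i,h_i^K+\tilde Z_K)]\le\theta(y).
\]
This proves (\ref{eq:valid}), and hence $\delta_j\pto0$. For $\hat\theta$, apply (\ref{eq:valid}) to the first $j_0$ schemes, bound the contribution of the others by $2^{-j_0}\gamma$, and let $j_0\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The law of the data does not depend on the coupling, so we may assume conditional rank preservation. Then $\theta(y)\pto\theta_L$ by the moment bound in (iii), and Theorem~\ref{thm:valid} (ii) gives $\hat\theta\le\theta_L+o_p(1)$. Since $\delta_j\pto0$, it remains to find schemes whose probability limits are arbitrarily close to $\theta_L$. Throughout, $\sy(1)=Q(\sy(0),\eta)$, so that $\E[c(\sy)]=\theta_L$.

\subsubsection{The limit of a scheme}
Fix a scheme with $\theta_0\ge\theta_L$. Let $s_i$ consist of $\xi_i=B'x_i$, $T_i$, and the indicators of $Y_i\in\mathcal I$ for the intervals in the scheme. Given $s_1,\ldots,s_n$, the column space of $X$ is spanned by the columns of the array $(\xi_i)$ and by $p-m$ independent standard Gaussian vectors. So the setting of Lemma~\ref{lem:se} applies, and $A$ fixes the array $(\xi_i)$.

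Starting from $\mu_0=0$ and $\Xi_0=U_0=V_0=0$, let $Z_k\sim N(0,\Xi_k)$ be independent of $(\xi,\sy)$, and put
\[
\mathsf f_k=\pi_{\sT}^{-1}f_{k\sT}^{V_k}(\sy(\sT),\mu_k\xi+Z_k),\qquad m_k=\E[\mathsf f_k\xi'].
\]
Define $J_k,U_{k+1},V_{k+1}$ by replacing the sample averages in round $k$ with the corresponding expectations. The function $\mathsf f_k-m_k\xi-J_kZ_k$ is orthogonal to $\xi$, and its derivative in $Z_k$ has mean zero. We apply Lemma~\ref{lem:se} to these functions. By induction, $(\hat U_k,\hat V_k,\hat J_k)\pto(U_k,V_k,J_k)$, and $\hat h^k$ converges to $\mu_k\xi+Z_k$ jointly with $(s_i)$, where
\[
\mu_{k+1}=m_k-J_k\mu_k,\qquad\Xi_{k+1}=U_{k+1}-\kappa\{m_km_k'+J_k\Xi_kJ_k'\}\preceq U_{k+1}.
\]
Here we used Stein's lemma, and the fact that replacing the hatted matrices with their limits changes each iterate by $o_p(\sqrt n)$.

Let $S_k=\Xi_k-V_k$, and call $(\mu_k,S_k)$ the \emph{state}. If $S_k\succeq0$, let $H_k=\mu_k\xi+\tilde Z_k$ with an independent $\tilde Z_k\sim N(0,S_k)$. By (\ref{eq:deconv}),
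\begin{equation}\label{pf:state}
\begin{aligned}
m_k&=\E[f_k(\sy,H_k)\xi'],\qquad J_k=\E[\nabla f_k(\sy,H_k)],\\
S_{k+1}&=\kappa\{\E[a_k(\sy,H_k)]+\lambda_k\theta_0I-m_km_k'+J_k(U_k-\Xi_k)J_k'\}.
\end{aligned}
\end{equation}
By (\ref{eq:triple}) and $\theta_0\ge\E[c(\sy)]$, we have $\E[a_k]+\lambda_k\theta_0I\succeq\E[f_kf_k']\succeq m_km_k'$. Thus every $S_k$ is positive semidefinite, and
\begin{equation}\label{pf:limit}
\hat\theta^{\mathcal S}\pto\min\{\theta_0,\E[\nu(\sy,H_K)]\}.
\end{equation}

\subsubsection{Reachable states}
Call $(\mu,S)$ \emph{reachable} if the following holds for every $\epsilon>0$: for all rational $\theta_0>\theta_L$ close enough to $\theta_L$, some finite list of elementary triples leads to a state within $\epsilon$ of $(\mu,S)$. The set of reachable states is closed and contains $(0,0)$.

Suppose $(\mu,S)$ is reachable, and let $H=\mu\xi+Z$ with an independent $Z\sim N(0,S)$. Let $(f,a,\lambda)$ be regular in the sense of Lemma~\ref{lem:approx}, with $\E[\nabla f(\sy,H)]=0$. We claim that the state
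\begin{equation}\label{pf:step}
\mu^+=\E[f(\sy,H)\xi'],\qquad S^+=\kappa\{\E[a(\sy,H)+\lambda c(\sy)I]-\mu^+(\mu^+)'\}
\end{equation}
is reachable.

Increasing $\lambda$ preserves (\ref{eq:triple}), so by closedness we may take $\lambda$ rational. Take $\theta_0$ close to $\theta_L$ and a list whose last state $(\mu_k,S_k)$ is close to $(\mu,S)$. By dominated convergence, the expectations of $f\xi'$ and $a$ at $H_k$ are close to those at $H$, and $J=\E[\nabla f(\sy,H_k)]$ is small. Replace $(f,a)$ with
\[
f-Jh,\qquad a-fh'J'-Jhf'+Jhh'J' .
\]
This is again a regular triple. Its mean derivative at $H_k$ is exactly zero, and the other expectations change by $O(\|J\|)$. The matrix $U_k$ may be large, but it is now fixed. By Lemma~\ref{lem:approx} we can choose an elementary approximation so accurate that $J_k\mu_k$ and $J_k(U_k-\Xi_k)J_k'$ are as small as we like. The claim follows from (\ref{pf:state}).

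\subsubsection{The dual functions}
Let $u^*=u^*(y(1),h)$ solve $Q(u^*,h)=y(1)$, and define
\[
g(y,h)=2\int_{u^*}^{y(0)}\{Q(u,h)-y(1)\}\,du,\qquad\nu=c-g,
\]
where $y$ now denotes a point of $\R^2$. The only non-additive term in both $g$ and $c$ is $-2y(1)y(0)$, so $\nu$ is additive. The change of variable $u\mapsto Q(u,h)$ gives
\begin{equation}\label{pf:g}
L^{-1}\{y(1)-Q(y(0),h)\}^2\le g(y,h)\le L\{y(1)-Q(y(0),h)\}^2 .
\end{equation}
Thus $\nu\le c$ and $\E[\nu(\sy,\eta)]=\theta_L$. Both $Q(u,h)$ and its inverse in $u$ are bounded by $L|u|+C(1+\|h\|)^2$, so the scalar triple $(0,-\nu,1)$ is regular. Applied to it, Lemma~\ref{lem:approx} gives elementary approximations of $\nu$ that remain below $c$. By (\ref{pf:limit}), it is therefore enough to show that $(\Gamma,0)$ is reachable.

\subsubsection{The contraction}
In this part, constants depend only on the model and not on $\kappa$. We need two estimating functions.

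First, there is a bounded continuous additive function $\phi(y)$ with $\E[\phi(\sy)\xi']=I_m$. To construct it, approximate each $\E[\xi|\sy(t)]$ in $L^2$ by a bounded continuous function. The cross moment of their sum with $\xi$ is nonsingular by (iv), and we multiply by its inverse.

Second, $\nabla Q(\sy(0),\eta)$ is a square integrable function of $(\sy(1),\eta)$. Approximate it in $L^2$ by a smooth compactly supported function $\chi$, and set
\[
r(y,h)=\int_{Q(y(0),h)}^{y(1)}\chi(u,h)\,du\in\R^d .
\]
This function is additive, and $\|r\|^2\le Cg$ by (\ref{pf:g}). Moreover,
\[
\E[\nabla r(\sy,\eta)]=-\E[\chi(\sy(1),\eta)\nabla Q(\sy(0),\eta)']
\]
is nonsingular if the approximation is good enough. By dominated convergence, there is $s_0\in(0,1]$ such that $M=-\{\E[\nabla r(\sy,H)]\}^{-1}$ exists and satisfies $\|M\|\le C$ whenever $H=\eta+Z$ with $Z\sim N(0,S)$ and $\tr S\le s_0$.

Apply (\ref{pf:step}) at $(0,0)$ with $f=\Gamma\phi$, $a=(\sup\|f\|^2)I$ and $\lambda=0$. This shows that some $(\Gamma,S)$ with $\tr S\le C\kappa$ is reachable.

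Now suppose $(\Gamma,S)$ is reachable and $s=\tr S\le s_0$. By (\ref{pf:g}) and the bound on $\nabla Q$,
\[
\E[g(\sy,H)]\le C\,\E[(1+|\sy(0)|+\|\eta\|+\|Z\|)^2\|Z\|^2]\le Cs .
\]
Let $N=-\E[Mr(\sy,H)\xi']$, so that $\|N\|^2\le Cs$, and put $\varrho=Mr+N\phi$. Then $\|\varrho\|^2\le\lambda(g+s)$ everywhere, for a constant $\lambda$. Take
\[
f=h+\varrho,\qquad a=hh'+h\varrho'+\varrho h'+\lambda(s-\nu)I .
\]
Both functions are additive, and
\[
a+\lambda cI=ff'+\lambda(g+s)I-\varrho\varrho'\succeq ff'.
\]
They also satisfy the growth bounds of Lemma~\ref{lem:approx}, so the triple is regular. The choices of $M$ and $N$ give $\E[\nabla f(\sy,H)]=0$ and $\mu^+=\Gamma$. It follows that $\E[ff']-\Gamma\Gamma'=\E[(f-\eta)(f-\eta)']$, where $f-\eta=Z+\varrho$. Hence (\ref{pf:step}) yields
\[
\tr S^+\le\kappa\{\E\|Z+\varrho\|^2+d\lambda(\E[g]+s)\}\le C\kappa s .
\]
Choose $\alpha_0$ so that $C\kappa\le\min\{s_0,1/2\}$ for $\alpha<\alpha_0$. Iterating gives reachable states $(\Gamma,S)$ with $S\to0$, so $(\Gamma,0)$ is reachable. \qed

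\subsection{Proof of Corollary \ref{cor:var}}

Let $W^\circ$ be $W$ with its within-unit blocks set to zero, so that $\|W^\circ\|_{\op}\le C$. Let $u_i(t)=1\{T_i=t\}y_i(t)/\pi_t$. The first term of $\hat\sigma^2$ is $\varphi(T)=u'W^\circ u/n$.

For $i\ne j$, the ratio $\PP_T\{T_i=s,T_j=t\}/(\pi_s\pi_t)$ is $1+O(n^{-1})$ and does not depend on $i,j$. Hence $\E_T[\varphi]=y'W^\circ y/n+O(n^{-1})$. Also, by the Cauchy--Schwarz inequality and the fourth moment bound,
\[
|\varphi(T)-\varphi(\tilde T)|\le C\Big(\frac1n\sum_{i:T_i\ne\tilde T_i}\|y_i\|^2\Big)^{1/2}\le C\{\dist(T,\tilde T)/n\}^{1/4}.
\]
Lemma~\ref{lem:slice} with $q=4$ shows that the variance of $\varphi$ tends to zero. The second term of $\hat\sigma^2$ is a sum of two sample means and has variance $O(n^{-1})$. Using (\ref{eq:W}), we conclude that
\[
\hat\sigma^2=\sigma^2(y)+\theta(y)-\hat\theta+o_p(1),
\]
uniformly over the stated tables. Part (i) and the expansion in (ii) now follow from Theorems \ref{thm:valid} and \ref{thm:sharp}.

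Under conditional rank preservation, $\hat\sigma^2=\sigma^2(y)+o_p(1)\le\tilde\sigma^2+o_p(1)$. The joint law of $(\hat\sigma^2,\tilde\sigma^2)$ does not depend on the coupling, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:binary}}

\subsubsection{Proof of (i)}
Let $D=q_1-q_0$. For $|w|\le s^2/2$, define
\[
q_t(u;w)=\E[\bar q_t(u+\sqrt{s^2-w}\,Z)],\qquad D(u;w)=q_1(u;w)-q_0(u;w).
\]
These functions have uniformly bounded first and second derivatives in $u$, and $|D(u;w)-D(u)|\le C|w|$. Since $D$ is analytic and not identically zero, we can fix $\epsilon>0$ such that $\mathcal U=\{u:|D(u)|<\epsilon\}$ has standard normal probability below $\alpha/4$. For a small constant $\rho>0$, let
\[
w(u)=\begin{cases}-\rho^2/10,&u\in\mathcal U,\\ C_0\rho^2,&u\notin\mathcal U,\end{cases}\qquad C_0=(2+\alpha^{-1/2})^2 .
\]

Draw $B=B_1+B_2$ with independent $B_1\sim N(0,(1-\rho^2)I/p)$ and $B_2\sim N(0,\rho^2I/p)$. Put $h=XB_1$, $G=XX'/p$ and $\mathcal J=\{i:h_i\in\mathcal U\}$. Given $(X,B_1)$, we have $XB\sim N(h,\rho^2G)$. For small $\rho$, with probability tending to one,
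\[
|\mathcal J|\le p/4,\qquad\|G\|_{\op}\le C_0,\qquad\lambda_{\min}(G_{\mathcal J\mathcal J})\ge1/5 .
\]
Here we use that the singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For the last bound, apply this to the rows in $\mathcal J$ projected on the orthogonal complement of $B_1$; these projections are independent of $h$. Splitting a vector $u$ into its parts on $\mathcal J$ and $\mathcal J^c$, we get
\[
u'Gu\ge\tfrac12u_{\mathcal J}'Gu_{\mathcal J}-u_{\mathcal J^c}'Gu_{\mathcal J^c}\ge\tfrac1{10}\|u_{\mathcal J}\|^2-C_0\|u_{\mathcal J^c}\|^2 .
\]
Thus $\rho^2G+\diag(w(h_i))\succeq0$. On the exceptional event, replace $w$ with zero.

Draw $\xi^*\sim N(h,\rho^2G+\diag(w(h_i)))$ and independent uniform variables $U_i$ on $[0,1]$, and define
\[
y_i^*(t)=1\{U_i\le q_t(\xi_i^*;w(h_i))\}.
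\]
Condition on $(X,B_1,T)$. Under both this table and the binary model, the observed outcomes can be generated as independent Bernoulli$(\bar q_{T_i}(\ell_i))$ variables given a latent vector $\ell\sim N(h,\rho^2G+s^2I)$. The data therefore have exactly the same law in the two cases.

Given $(X,B_1)$ outside the exceptional event, $\theta(y^*)$ has variance $O(n^{-1})$, by the independence of the $U_i$ and the Gaussian Poincar\'e inequality. Since $\max_i|G_{ii}-1|\pto0$, the law of large numbers for $(h_i)$ gives
\[
\theta(y^*)\pto\theta_\rho=\E|R(\mathsf h)|,\qquad R(u)=D\big(u+\sqrt{\rho^2+w(u)}\,Z;\,w(u)\big),
\]
where $\mathsf h\sim N(0,1-\rho^2)$ is independent of $Z$. Also $\theta_L=\E|D(\mathsf h+\rho Z)|$. We compare the two through
\[
e(u)=\E|D(u+\rho Z)|-\E|R(u)|.
\]

For $u\notin\mathcal U$, the variable $R(u)$ has the same mean as $D(u+\rho Z)$. It has the sign of $D(u)$ except with probability $Ce^{-1/(C\rho^2)}$. So $e(u)\ge-Ce^{-1/(C\rho^2)}$.

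For $u\in\mathcal U$, the variable $R(u)$ is distributed as a conditional expectation of $D(u+\rho Z)$, so $e(u)\ge0$. At the simple zero $u_0$ of $D$, we have for each $z$, as $\rho\to0$,
\[
\rho^{-1}e(u_0+\rho z)\to|\dot D(u_0)|\,\{\E|z+Z|-\E|z+\sqrt{9/10}\,Z|\}>0 .
\]
By Fatou's lemma, the contribution of $\mathcal U$ to $\E[e(\mathsf h)]$ is at least $\rho^2/C$ for small $\rho$. We can thus fix $\rho$ with $\theta_\rho<\theta_L$.

Take $\theta^*\in(\theta_\rho,\theta_L)$. Then
\[
\PP\{\tilde\theta>\theta^*\}\le\PP\{\tilde\theta>\theta(y^*)\}+\PP\{\theta(y^*)>\theta^*\}\le\gamma+o(1).
\]
The left side is an average over $B$ of probabilities under the binary model, and $|\|B\|-1|\le n^{-1/4}$ with probability tending to one. So the same bound holds for some non-random sequence of such $B$.

\subsubsection{Proof of (ii)}
Take $q_0=1/2$ and $q_1=1/4+\Phi/2$. Add $\delta\varepsilon_i$ to both potential outcomes of unit $i$, in the model and in $y^*$, where the $\varepsilon_i$ are independent logistic variables. The two laws of the data still agree, and $\theta(y^*)$ is unchanged. By the triangle inequality for the Wasserstein distance, the new oracle bound tends to the old one as $\delta\to0$. So it exceeds $\theta^*$ for some $\delta>0$.

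It remains to check (iv). For this $\delta$, the conditional densities and $\min\{F_t,1-F_t\}$ are bounded above and below by multiples of $e^{-|u|/\delta}$, uniformly in $\xi$. Also $|\partial_\xi F_1|\le Ce^{-|u|/\delta}$. Implicit differentiation of $F_1(Q(u,\xi)|\xi)=F_0(u)$ gives the required bounds on $Q$, with $\partial_\xi Q>0$. Finally, $\E[\xi\sy(1)]>0$ implies $\V(\E[\xi|\sy(1)])>0$. \qed

\subsection{Proof of Corollary \ref{cor:example}}

The proof of Theorem~\ref{thm:sharp} uses the nonsingularity conditions in (iv) only in its last part. So it is enough to show that $(\Gamma,0)$ is reachable, where $\Gamma\xi=\xi_1$. Every function of the form $f=\{y(1)-y(0)+\ell(h)\}/b_0$ satisfies $f^2=a+c/b_0^2$ with $a$ additive. By Stein's lemma, the choice $\ell=0$ leads from $(0,0)$ to a state $(\Gamma,S)$.

From such a state, let $b=\E[\dot\Delta(H)]$ and $\ell(h)=bh-\Delta(h)$. The mean derivative of $f$ is zero, and Stein's lemma gives $\mu^+=\Gamma$. By (\ref{pf:step}),
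\[
S^+=\kappa\min_{\beta}\E[(f-\beta\eta)^2]\le\frac{\kappa}{b_0^2}\E[\{\Delta(\eta)-\Delta(\eta+Z)+bZ\}^2]\le\frac{\kappa R^2}{b_0^2}S,
\]
where the first inequality takes $\beta=b/b_0$. The condition on $\alpha$ is equivalent to $\kappa R^2<b_0^2$. \qed

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lem}\label{lem:slice}
Suppose $|\varphi(T)-\varphi(\tilde T)|^q\le\dist(T,\tilde T)$ for all assignments, and let $\varphi_0$ be a median of $\varphi$. Then $\E_T|\varphi-\varphi_0|^q\le6\sqrt n$.
\end{lem}

\begin{proof}
Let $\ell(T)$ be the distance from $T$ to the set $\{\varphi\le\varphi_0\}$, so that $(\varphi-\varphi_0)_+^q\le\ell$. Given $T_1,\ldots,T_{i-1}$, the conditional laws of $T$ under $T_i=0$ and $T_i=1$ can be coupled to differ by one transposition. The Doob martingale of $\ell$ thus has increments bounded by $2$, and the variance of $\ell$ is at most $4n$. Since $\ell=0$ with probability at least $1/2$, we get $\E_T[\ell]\le\sqrt{8n}$. The negative part is treated in the same way.
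\end{proof}

\begin{lem}\label{lem:se}
Let $p/n\to\alpha\in(0,1)$. Let $(s_i)$ be a random array that converges to $\mathsf s$. Its first $m\ge0$ coordinates are denoted by $\xi_i$ and converge to $\xi\sim N(0,I_m)$. Suppose that, given $(s_i)$, the range of $P$ is uniform among the $p$-dimensional subspaces containing the columns of $(\xi_i)$. For Lipschitz functions $\phi_k(s,z)$ that are continuously differentiable in $z$, define
\[
z^0=0,\qquad z_i^{k+1}=\sum_{j=1}^nA_{ij}\phi_k(s_j,z_j^k).
\]
Let $Z_0=0$, and let $Z_{k+1}\sim N(0,\kappa\E[\phi_k(\mathsf s,Z_k)\phi_k(\mathsf s,Z_k)'])$ be independent of $\mathsf s$. If
\[
\E[\nabla_z\phi_k(\mathsf s,Z_k)]=0\quad\text{and}\quad\E[\phi_k(\mathsf s,Z_k)\xi']=0\qquad\text{for all }k<K,
\]
then $(s_i,z_i^k)$ converges to $(\mathsf s,Z_k)$ for every $k\le K$.
\end{lem}

\begin{proof}
We multiply by $A$ one column at a time. Along the way we construct vectors $u^1,\ldots,u^j\in\R^n$ and $g^l=\kappa^{-1/2}Au^l$ with three properties.
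\begin{enumerate}
\item[(a)] Each $u^l$ is a function of $(s_i)$ and $g^1,\ldots,g^{l-1}$.
\item[(b)] The arrays $s,u^l,g^l$ converge jointly to $\mathsf s,\mathsf u_l,\mathsf g_l$. The $\mathsf g_l$ are iid standard normal and independent of $\mathsf s$. The coordinates of $\xi$, the $\mathsf u_l$ and the $\mathsf g_l$ are orthonormal in $L^2$.
\item[(c)] Each column of $z^1,z^2,\ldots$ computed so far is a fixed linear combination of the $g^l$, up to an error of norm $o_p(\sqrt n)$.
\end{enumerate}

Let $u$ be the next column of $(\phi_k(s_i,z_i^k))$, with $z^k$ replaced by its approximation in (c). This changes $Au$ by $o_p(\sqrt n)$. The limit $\mathsf u$ is orthogonal to $\xi$ by hypothesis, and to every $\mathsf g_l$ by Stein's lemma. Let $b_l=\E[\mathsf u\mathsf u_l]$ and $b^2=\E[\mathsf u^2]-\sum_lb_l^2$. If $b=0$, then $Au=\sqrt\kappa\sum_lb_lg^l+o_p(\sqrt n)$, and no new vector is needed.

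Otherwise, put $u^{j+1}=(u-\sum_lb_lu^l)/b$. The span $\mathcal V$ of the columns of $(\xi_i)$ and of $u^l,g^l$ for $l\le j$ is invariant under $P$, because $P^2=P$. Given $(s_i)$ and $g^1,\ldots,g^j$, the law of $P$ is invariant under orthogonal maps that fix $\mathcal V$ pointwise. Its restriction to $\mathcal V^\perp$ is therefore a uniform projection of rank $p-O(1)$.

By the orthogonality of the limits, the projection $\bar u$ of $u^{j+1}$ on $\mathcal V^\perp$ differs from $u^{j+1}$ by $o_p(\sqrt n)$. We have
\[
P\bar u=\beta\bar u+\sqrt{\beta(1-\beta)}\,\|\bar u\|\,w,
\]
where $\beta$ is a beta variable with $\beta\pto\alpha$, and $w$ is conditionally uniform on the unit sphere orthogonal to $\mathcal V$ and $\bar u$. Hence $g^{j+1}=\sqrt n\,w+o_p(\sqrt n)$. Up to another such error, $\sqrt n\,w$ is distributed as an independent standard Gaussian vector. So (a)--(c) hold for $j+1$.

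In both cases, the limit of $Au$ is obtained from $\sqrt\kappa\,\mathsf u$ by replacing each $\mathsf u_l$ with $\mathsf g_l$. This gives the stated covariance.
\end{proof}

\begin{lem}\label{lem:design}
Suppose Assumptions (i)--(ii) hold. Let $\mathcal F$ be the class of real functions of $(t,z)\in\{0,1\}\times\R^d$ that are trigonometric polynomials in $z$, with frequencies in a fixed finite set and coefficients bounded by a fixed constant. Let $\phi_{ki}$, for $k<K$ and $i\le n$, be $\R^d$-valued functions with entries in $\mathcal F$. Starting from $v_0=0$ and $\zeta^0=0$, let $Z_k\sim N(0,v_k)$, write $\langle\psi\rangle_k=n^{-1}\sum_i\E[\psi_i(\sT,Z_k)]$, and define
\begin{align*}
J_k&=\langle\nabla\phi_k\rangle_k,&
v_{k+1}&=\kappa\Big\{\frac1n\sum_{i=1}^n\V(\phi_{ki}(\sT,Z_k))-J_kv_kJ_k'\Big\},\\
F_i^k&=\phi_{ki}(T_i,\zeta_i^k)-J_k\zeta_i^k,&
\zeta^{k+1}&=A(F^k-\E_T[F^k]).
\end{align*}
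Then, for every $k\le K$,
\[
\sup\ \E_T\Big|\frac1n\sum_{i=1}^n\psi_i(T_i,\zeta_i^k)-\langle\psi\rangle_k\Big|\pto0,
\]
where the supremum is over all such $\phi_{ki}$ and all $\psi_1,\ldots,\psi_n\in\mathcal F$.
\end{lem}

\begin{proof}
By Stein's lemma, $v_{k+1}=\kappa n^{-1}\sum_i\V(\phi_{ki}(\sT,Z_k)-J_kZ_k)$, so it is positive semidefinite. Let $\vartheta_i$ collect the coefficients of $\psi_i$ and of all $\phi_{ki}$. It lies in a fixed compact subset of a Euclidean space. Denote the expectation in the conclusion by $\Psi(\vartheta,A)$. Note that $v_k$ and $J_k$ do not depend on $A$.

\emph{Step 1: non-random coefficients.} We show that $\sup_\vartheta\E[\Psi(\vartheta,A)]\to0$. Take any non-random sequence of arrays $\vartheta$, and pass to a subsequence along which it converges. Then $v_k$ and $J_k$ converge too, and in this step we use their limits. Put $\bar\phi_{ki}=\E[\phi_{ki}(\sT,Z_k)]$, and consider
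\[
z^0=0,\qquad G_i^k=\phi_{ki}(T_i,z_i^k)-\bar\phi_{ki}-J_kz_i^k,\qquad z^{k+1}=AG^k .
\]
Let $\tilde z^k,\tilde G^k$ be the same arrays for an independent assignment $\tilde T$. Apply Lemma~\ref{lem:se} to $(z^k,\tilde z^k)$, with $m=0$ and $s_i=(\vartheta_i,T_i,\tilde T_i)$.

If the limits of $z^k$ and $\tilde z^k$ are independent $N(0,v_k)$ vectors, then the mean derivatives vanish. Also, the limits of $G^k$ and $\tilde G^k$ are then independent and centered given the coefficients. By induction, these statements hold for every $k$. In particular, $n^{-1}\sum_i(G_i^k)'\tilde G_i^k\pto0$. This quantity is bounded, so averaging over both assignments gives
\[
n^{-1}\|\E_T[G^k]\|^2\pto0 .
\]
Induction and Lipschitz continuity now give $n^{-1}\E_T\|\zeta^k-z^k\|^2\pto0$. Hence $\Psi(\vartheta,A)\pto0$, and the claim follows because $\Psi$ is bounded.

\emph{Step 2: concentration in $A$.} By induction, $\|F^k(T)-F^k(\tilde T)\|^2\le C\dist(T,\tilde T)$. Lemma~\ref{lem:slice} with $q=2$ then shows that, for every $u\in\R^n$,
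\[
\E_T\Big\|\sum_{j=1}^nu_j(F_j^k-\E_T[F_j^k])\Big\|^2\le C\sqrt n\,\|u\|^2 .
\]
Let $\check A$ be the matrix for another projection of rank $p$, with iterates $\check\zeta^k$. Applying the last bound to each row of $A-\check A$, we obtain
\[
\E_T\|\zeta^{k+1}-\check\zeta^{k+1}\|^2\le C\sqrt n\,\|A-\check A\|^2+C\,\E_T\|\zeta^k-\check\zeta^k\|^2 .
\]
Consequently $|\Psi(\vartheta,A)-\Psi(\vartheta,\check A)|\le Cn^{-1/4}\|A-\check A\|$.

Under (ii), $A$ is distributed as $OA_0O'$ with $A_0$ fixed and $O$ uniform on the special orthogonal group. A function of $O$ that is $\ell$-Lipschitz in the Frobenius norm exceeds its mean by $\epsilon$ with probability at most $\exp\{-(n-2)\epsilon^2/(24\ell^2)\}$ (Meckes, 2019, Theorem 5.17). Therefore, for each $\vartheta$,
\[
\PP\{\Psi(\vartheta,A)>\E[\Psi(\vartheta,A)]+\epsilon\}\le\exp(-n^{3/2}\epsilon^2/C).
\]

\emph{Step 3: all coefficients.} For every $\epsilon>0$ there is $\delta>0$, independent of $n$ and $A$, such that $\max_i\|\vartheta_i-\check\vartheta_i\|\le\delta$ implies $|\Psi(\vartheta,A)-\Psi(\check\vartheta,A)|\le\epsilon$. This follows by induction on $k$, using the uniform continuity of the matrix square root. There is a $\delta$-net with at most $C_\delta^n$ points, and $C_\delta^n\exp(-n^{3/2}\epsilon^2/C)\to0$. A union bound and Step 1 complete the proof.
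\end{proof}

\begin{lem}\label{lem:approx}
Call a triple $(f,a,\lambda)$ regular if $f$ and $a$ are additive, (\ref{eq:triple}) holds, and $f_t,\nabla f_t,a_t$ are continuous with
\[
\|f_t(u,h)\|^2+\|\nabla f_t(u,h)\|^2+\|a_t(u,h)\|\le C(1+u^2)(1+\|h\|)^q
\]
for some $C$ and $q$. Let $\sy$ have finite fourth moments and let $H$ be Gaussian. For every regular triple there are elementary $f^*,a^*$ that satisfy (\ref{eq:triple}) with the same $\lambda$ and make
\[
\E\big[\|f^*-f\|^2+\|\nabla f^*-\nabla f\|+\|a^*-a\|\big]
\]
arbitrarily small, where the functions are evaluated at $(\sy,H)$.
\end{lem}

\begin{proof}
We make three modifications, each of which preserves (\ref{eq:triple}).

First, replace $(f,a)$ with $(\chi f,\chi^2a)$. Here $\chi(h)\in[0,1]$ is smooth and compactly supported, equals one on a large ball, and has gradient bounded by one. This preserves (\ref{eq:triple}) because $c\ge0$. Extend the result periodically in $h$, from a cube containing the support whose side is a large integer multiple of $2\pi$. The errors are small by dominated convergence. The growth bound is now $C(1+u^2)$, uniformly in $h$.

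Second, for a large integer $R$ and $|u|>R$, set $f_t=0$ and $a_t=C_1R^2I$. The integer $C_1$ is chosen, independently of $R$, so that $C_1R^2\ge\|f_t\|^2+\|a_t\|$ on $|u|\le R$ for both $t$. Then (\ref{eq:triple}) also holds when either outcome lies outside $[-R,R]$. The error is at most $C\sum_t\E[\sy(t)^21\{|\sy(t)|>R\}]$, which tends to zero.

Third, on $|u|\le R$, the Fej\'er sums in $h$ approximate $f_t$, $\nabla f_t$ and $a_t$ uniformly. Their frequencies are rational. Their coefficients are continuous in $u$, and so can be approximated uniformly by rational step functions. Adding a small rational multiple of $I$ to $a$ restores (\ref{eq:triple}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{agl} Aronow, P. M., D. P. Green and D. K. K. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42, 850--871.
\bibitem{am} Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{Journal of Causal Inference} 1, 135--154.
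\bibitem{bm} Bayati, M. and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory} 57, 764--785.
\bibitem{bo} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.
\bibitem{cmo} Chiang, H. D., Y. Matsushita and T. Otsu (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.
\bibitem{ds} Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\bibitem{dfm} Ding, P., A. Feller and L. Miratrix (2019). Decomposing treatment effect variation. \emph{Journal of the American Statistical Association} 114, 304--317.
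\bibitem{dls} Dudeja, R., Y. M. Lu and S. Sen (2023). Universality of approximate message passing with semirandom matrices. \emph{Annals of Probability} 51, 1616--1683.
\bibitem{fp} Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.
\bibitem{fa} Fan, Z. (2022). Approximate message passing algorithms for rotationally invariant matrices. \emph{Annals of Statistics} 50, 197--224.
\bibitem{fr} Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40, 180--193.
\bibitem{hms} Harshaw, C., J. Middleton and F. S\"avje (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\bibitem{hsc} Heckman, J. J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. \emph{Review of Economic Studies} 64, 487--535.
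\bibitem{im} Imbens, G. and K. Menzel (2021). A causal bootstrap. \emph{Annals of Statistics} 49, 1460--1488.
\bibitem{jls} Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem{kss} Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\bibitem{ld} Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\bibitem{li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association} 86, 316--327.
\bibitem{lin} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.
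\bibitem{lyw} Lu, X., F. Yang and Y. Wang (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Annals of Statistics} 53. arXiv:2309.02073.
\bibitem{mp} Ma, J. and L. Ping (2017). Orthogonal AMP. \emph{IEEE Access} 5, 2020--2033.
\bibitem{me} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem{mg} Mikhaeil, J. M. and D. P. Green (2024). Sharp bounds on the variance of general regression adjustment in randomized experiments. arXiv:2411.00191.
\bibitem{mdr} Mukerjee, R., T. Dasgupta and D. B. Rubin (2018). Using standard tools from finite population sampling to improve causal inference for complex experiments. \emph{Journal of the American Statistical Association} 113, 868--881.
\bibitem{ne} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} 5 (1990), 465--472.
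\bibitem{rsf} Rangan, S., P. Schniter and A. K. Fletcher (2019). Vector approximate message passing. \emph{IEEE Transactions on Information Theory} 65, 6664--6684.
\bibitem{ro} Robins, J. M. (1988). Confidence intervals for causal parameters. \emph{Statistics in Medicine} 7, 773--785.
\bibitem{sui} Sawaya, K., Y. Uematsu and M. Imaizumi (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
\bibitem{st} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18, 4335--4358.
\end{thebibliography}

\end{document}
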